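# Optimal Algorithms for Private Regularization Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

A regularization path provides one model for every value of a hyperparameter. The standard way to publish it under differential privacy is to train on a grid and divide the privacy budget, which loses a polynomial factor in accuracy. We determine how much of this loss is necessary for convex Lipschitz losses that depend affinely on a fixed number $p$ of hyperparameters. Let $\nu=\sqrt{d\log(1/\delta)}/(n\varepsilon)$. For convex losses, the minimax excess empirical risk of the whole path is $\Theta(\nu^{4/(p+4)})$. For smooth, well-conditioned losses, it is $\Theta(\nu^2)$ with one hyperparameter, the same as for a single model. It is $\widetilde\Theta(\nu^2)$ with two and $\Theta(\nu^{4/p})$ with three or more. We also find the optimal dependence on smoothness and strong convexity, and the optimal rates for ridge and $\ell_1$ paths. The upper bounds come from one efficient algorithm that passes a recursive gradient estimator down a tree of saddle-point problems. The lower bounds hold for all private algorithms when $d\gtrsim\log(1/\delta)$.

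## 1 Introduction

Many learning procedures return a family of models indexed by hyperparameters. Given records $z_1,\dots,z_n$, we consider the problems

$$
\min_{x\in X}\ \Phi_\lambda(x):=\frac1n\sum_{i=1}^n f_\lambda(x;z_i),\qquad f_\lambda(x;z):=f(x;z)+\langle\lambda,r(x;z)\rangle,\qquad \lambda\in\Lambda:=[0,1]^p, \tag{1}
$$

where $X\subseteq\mathbb R^d$ and each $f_\lambda$ are convex. When $r$ does not depend on $z$, the solutions form a regularization path, such as those of the lasso [11] and the support vector machine [15]. When $r$ depends on $z$, problem (1) also covers quantile regression at all levels, classification at all misclassification costs, and training under all weightings of several data sources. In each case we call a map $\lambda\mapsto\hat x(\lambda)$ a *path*. A published path lets each user choose a trade-off later, without returning to the data.

This paper asks how accurately a path can be published under $(\varepsilon,\delta)$-differential privacy. Write

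$$
\nu:=\frac{\sqrt{d\log(1/\delta)}}{n\varepsilon}.
$$

For one value of $\lambda$, the optimal excess risk is of order $\nu$ for convex losses and $\nu^2/\mu$ for $\mu$-strongly convex losses [3]. Private selection [20, 27] can search many hyperparameters cheaply, but it publishes only the selected model.

To publish every model, one can train at $K$ uniformly spaced values and compose the privacy guarantees. This gives error of order $\sqrt K\nu+K^{-1/p}$ for convex losses and $(K\nu^2+K^{-2/p})/\mu$ for strongly convex losses. Even with one hyperparameter and constant $\mu$, the error rises from $\nu^2$ to $\nu^{4/3}$. Least squares avoids this loss because its sufficient statistics can be perturbed once [30], but general losses have no such statistics. Our first question is:

- Can an entire path be released as accurately as a single model, for general losses?

Nearby hyperparameters have nearby solutions, so treating the grid points as unrelated problems looks wasteful. Existing single-model lower bounds do not say whether it is. Our second question is:

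- What is the optimal error of a private path, and how does it depend on the curvature of the loss and the number of hyperparameters?

To our knowledge, both questions were open even for ridge regularization.

### 1.1 Main Contributions

We answer both questions. For $1$-Lipschitz, $L$-smooth, $\mu$-strongly convex losses on a subset of the unit ball, the minimax error is

$$
\mathcal R_p:=\min\Big\{\nu^{\frac4{p+4}},\ \Big(\frac{\nu^2}{\mu}\Big)^{\frac2{p+2}},\ S_p\Big\},\qquad
S_1:=\frac{L\nu^2}{\mu^{3/2}},\qquad S_p:=\Big(\frac{L\nu}{\mu}\Big)^{4/p}\ \ (p\ge2). \tag{2}
$$

The cases $\mu=0$ and $L=\infty$ are included, with the affected terms read as $+\infty$. Our bounds match up to constants that depend only on $p$, with one exception: for $p=2$, the upper bound has an extra factor $\log^2(e/\nu)$ on $S_2$.

Our first contribution is an algorithm, Recursive Path Release (RPR), that attains these rates. It indexes the path by an auxiliary variable, in which a data-independent grid has quadratic approximation error. It visits this grid from coarse to fine. At each grid point it privatizes only gradient differences relative to a nearby point that has already been processed.

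Our second contribution is the lower bound. We construct a smooth convex loss whose path visits many separated regions. In each region, the minimizer reveals a different block of statistics of the same records. The bound holds for data-independent linear penalties, and the construction also gives the optimal rates for ridge and $\ell_1$ penalties.

**Table 1:** Excess risk, omitting constants and logarithmic factors. The rate for a class is the smallest entry in the row that applies to it.

| Method | Convex | Strongly convex | Also smooth, $p=1$ | Also smooth, $p\ge2$ |
|---|---|---|---|---|
| One model only [3] | $\nu$ | $\nu^2/\mu$ | $\nu^2/\mu$ | $\nu^2/\mu$ |
| Uniform grid with [3] | $\nu^{2/(p+2)}$ | $\nu^{4/(p+2)}/\mu$ | $\nu^{4/3}/\mu$ | $\nu^{4/(p+2)}/\mu$ |
| **RPR and our lower bound** | $\nu^{4/(p+4)}$ | $(\nu^2/\mu)^{2/(p+2)}$ | $L\nu^2/\mu^{3/2}$ | $(L\nu/\mu)^{4/p}$ |

### 1.2 Related Works

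**Private release of many models:** Chaudhuri et al. [7] and later work on selection [20, 27] tune hyperparameters privately and output one model. Ullman [29] answers many convex minimization queries with private multiplicative weights. The error and running time of that method depend on the size of the data universe, whereas ours do not. Hall et al. [14] release functions that have small sensitivity in a reproducing kernel Hilbert space. Our assumptions do not supply such a bound for the path. Kasiviswanathan et al. [17] and Cummings et al. [8] release models as the dataset grows. In our problem the dataset is fixed and the objective varies.

**Path approximation:** Without privacy, $O(\alpha^{-1/2})$ adaptively chosen models approximate a one-parameter path to accuracy $\alpha$ [13]; see also [23]. We obtain a data-independent grid from Minty's parametrization of monotone operators [21], in the spirit of Dudley's approximation of convex bodies [9]. Our rule for combining models is an accuracy certificate in the sense of [25].

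**Recursive gradient estimators:** SARAH [26] and SPIDER [12] update a gradient estimate by adding gradient differences. Yang, Ji and Liang [31] carry such an estimate across successive hyperparameter values in bilevel optimization, with an inner loop at each value. Our algorithm has this structure along each branch of a tree. The low sensitivity of gradient differences has been used to train a single private model in [1, 2, 22]. Our allocation of noise across scales is a form of chaining, which was applied to linear queries in [4].

**Lower bound techniques:** We use fingerprinting [6, 10] with the group-privacy argument of [28]. Jain et al. [16] embed many marginals in one data stream. We embed them in one path of a fixed convex objective.

## 2 A New Algorithm

In this section $\mu>0$. The convex case will follow by regularization. Fix $x^0\in X$ and replace $r(x;z)$ by $r(x;z)-r(x^0;z)$, which changes no excess risk. Let $R(x):=\frac1n\sum_i r(x;z_i)$. Under Assumption 1 below, $R(x)\in[-4,4]^p$.

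### 2.1 Indexing the Path by Saddle Points

For $u\in U:=[-4,5]^p$, consider

$$
\min_{x\in X}\max_{\lambda\in\Lambda}\ \Psi_u(x,\lambda):=\Phi_\lambda(x)+\langle\lambda,u\rangle-\tfrac12\|\lambda\|^2 .
$$

Its saddle point $(x_u,\lambda_u)$ lies on the exact path, since $x_u$ minimizes $\Phi_{\lambda_u}$. We index by $u$ because the minimizer is $\mu^{-1/2}$-Lipschitz in $u$, while it is only $O(\mu^{-1})$-Lipschitz in $\lambda$.

We use the variable $w=(\sqrt\mu\,x,\lambda)\in W:=\sqrt\mu X\times\Lambda$, and define

$$
A(w;z):=\big(\mu^{-1/2}\nabla f_\lambda(x;z),\,-r(x;z)\big),\qquad A(w):=\frac1n\sum_{i=1}^nA(w;z_i).
$$

The descent-ascent field of $\Psi_u$ is $M_u(w):=A(w)+(0,\lambda-u)$. Its data-dependent part $A$ is the same for every $u$. The duality gap is

$$
\mathrm{Gap}_u(w):=\sup_{w'\in W}\Gamma_u(w,w'),\qquad \Gamma_u(w,w'):=\Psi_u(x,\lambda')-\Psi_u(x',\lambda).
$$

### 2.2 Recursive Path Release (RPR)

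Partition $U$ dyadically. Level $l$ has $2^{pl}$ cubes of diameter $h_l:=9\sqrt p\,2^{-l}$, and their centers are the nodes of level $l$. The parent of a node $u$ is denoted by $u^-$. The nodes of level $H$ are the leaves.

---

**Algorithm 1** Recursive Path Release (RPR)

**Input:** depth $H$ and noise levels $\tau_0,\dots,\tau_H$. Set $T=n^2$ and $\omega_t=\frac{2t}{T(T+1)}$.

For $l=0,\dots,H$ and each node $u$ of level $l$:

1. If $l=0$, set $W_u=W$, $w_1=(\sqrt\mu x^0,0)$ and $\widehat A_u=A$. Otherwise set $w_1=\hat w_{u^-}$ and
$$W_u=\{w\in W:\|w-\hat w_{u^-}\|\le3h_l\},\qquad \widehat A_u(w)=v_{u^-}+A(w)-A(\hat w_{u^-}).$$
2. For $t=1,\dots,T$, draw $\xi_t\sim N(0,T\tau_l^2I)$ and set
$$g_t=\widehat A_u(w_t)+(0,\lambda_t-u)+\xi_t,\qquad w_{t+1}=\Pi_{W_u}\Big(w_t-\frac6{t+1}g_t\Big).$$
3. Draw $\zeta_u\sim N(0,\tau_l^2I)$ and set
$$\hat w_u=(\sqrt\mu\,\hat x_u,\hat\lambda_u)=\sum_{t=1}^T\omega_tw_t,\qquad v_u=\widehat A_u(\hat w_u)+\zeta_u .$$

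**Output:** $(\hat x_u,\hat\lambda_u)$ for every leaf $u$.

---

Here $\Pi$ is Euclidean projection and $\lambda_t$ is the second block of $w_t$. The projection keeps every query close to the parent's solution. For smooth losses, this makes the sensitivity small at the fine levels, which contain most of the nodes.

### 2.3 Recovering a Model for Any Hyperparameter

Given $\lambda\in\Lambda$, define for each leaf the affine function

$$
c_u(y):=\langle\hat\lambda_u-\lambda,\ y+u-\lambda\rangle-\tfrac12\|\hat\lambda_u-\lambda\|^2 .
$$

The released path is

$$
\hat x(\lambda):=\sum_u\pi_u\hat x_u,\qquad \pi\in\arg\min_{\pi}\ \max_{y\in[-4,4]^p}\sum_u\pi_uc_u(y), \tag{3}
$$

where $\pi$ ranges over probability vectors on the leaves. This is a linear program that uses only the output of Algorithm 1.

## 3 Main Results

### 3.1 Technical Assumptions and Definitions

Throughout, $n\ge2$, $0<\varepsilon\le1$ and $0<\delta\le n^{-2}$. In particular, $\nu\ge1/n$. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-private if $\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(S')\in E]+\delta$ for every event $E$ and all datasets $S,S'$ that differ in one record. The symbols $c,C$ denote positive absolute constants, and $c_p,C_p$ denote positive constants that depend only on $p$. Their values may change between occurrences.

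**Assumption 1.** Let $0\le\mu\le1/4$ and $1\le L\le\infty$. The set $X$ is a nonempty closed convex subset of the unit ball. For all $\lambda\in\Lambda$ and all $z$:

a) $f_\lambda(\cdot;z)$ is $\mu$-strongly convex on $X$ and has subgradients $\nabla f_\lambda(x;z)$ of norm at most $1$.

b) If $L<\infty$, then $f_\lambda(\cdot;z)$ is differentiable, and its gradient $\nabla f_\lambda(\cdot;z)$ is $L$-Lipschitz on $X$.

We write $\kappa=L/\mu$. Other Lipschitz constants and radii are handled by rescaling.

**Definition 1.** The error of a path $\hat x:\Lambda\to X$ is

$$
\mathrm{Err}(\hat x):=\sup_{\lambda\in\Lambda}\Big[\Phi_\lambda(\hat x(\lambda))-\min_X\Phi_\lambda\Big].
$$

The minimax error is $\mathcal M_p:=\sup_{(X,f,r)}\inf_{\mathcal A}\sup_S\mathbb E\,\mathrm{Err}(\mathcal A(S))$. Here the problems satisfy Assumption 1 and the algorithms are $(\varepsilon,\delta)$-private.

### 3.2 Analysis of the RPR Algorithm

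We choose the noise levels as follows:

$$
\rho=\frac{\varepsilon^2}{9\log(1/\delta)},\quad B_l=\min\Big\{5\sqrt{p/\mu},\ 9\sqrt p\,\kappa h_l\Big\},\quad \Sigma=\sum_{l=0}^H2^{pl/2}B_l,\quad \tau_l^2=\frac{4\cdot2^{pl/2}B_l\Sigma}{n^2\rho}. \tag{4}
$$

Let $\tau^2:=\sum_l\tau_l^2=4\Sigma^2/(n^2\rho)$. Our first proposition gives the privacy guarantee and the error of the recursive estimator.

**Proposition 1.** *Under Assumption 1 with $\mu>0$ and the parameters (4), Algorithm 1 is $(\varepsilon,\delta)$-private. For every node $u$, the error $e_u:=v_u-A(\hat w_u)$ is a centered isotropic Gaussian vector with variance at most $\tau^2$ per coordinate.*

The second proposition turns accuracy at the leaves into accuracy at every hyperparameter. Its discretization term does not involve $\mu$ or $L$.

**Proposition 2.** *If $\mathrm{Gap}_u(\hat w_u)\le\alpha$ for every leaf $u$, then the path (3) satisfies $\mathrm{Err}(\hat x)\le\alpha+h_H^2/8$.*

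Combining them with an analysis of the inner loop gives the following guarantee.

**Theorem 1.** *Let Assumption 1 hold with $\mu>0$, and use the parameters (4). Put $\bar d=d+p+\log(6n^4)$. If $2^{pH}\le n^2$ and $600\,\bar d\,\tau^2\le h_H^2$, then $\mathrm{Err}(\hat x)\le h_H^2$ with probability at least $1-n^{-2}$.*

**Corollary 1.** *Let $d\ge\log n$ and $\nu\le1$. Then $\mathcal M_p\le C_p\mathcal R_p$ for $p\ne2$. For $p=2$, the same bound holds with $S_2$ multiplied by $\log^2(e/\nu)$. The algorithm uses $O(n^5)$ evaluations of $A(\cdot;z)$ and $O(n^4)$ projections.*

The sum $\Sigma$ explains the threshold at $p=2$. For smooth losses, its terms at fine levels are proportional to $2^{(p/2-1)l}$. They decrease geometrically for $p=1$, stay constant for $p=2$, and increase for $p\ge3$.

### 3.3 Analysis of the Lower Bound

The next proposition shows that $K$ nearby quadratic penalties can force the privacy cost of $K$ separate estimation problems. We write $x=(s,y)\in\mathbb R^p\times\mathbb R^q$.

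**Proposition 3.** *Let $0<\mu\le1/4$, $1\le L\le\infty$ and $0<h\le\sqrt\mu$. For $k=1,\dots,K$, let $\mu_k\in[\mu,2\mu]$ and $\sigma_k\in\mathbb R^p$ satisfy $\|\sigma_k\|\le1/20$ and $\|\sigma_k-\sigma_j\|\ge h$ for $j\neq k$. Define*

$$
Q_k(x):=\tfrac{\mu_k}2\|x\|^2-(1+5\mu_k)\langle\sigma_k,s\rangle .
$$

*Suppose $n\ge C$ and $q\ge C\log(K/\delta)$, and put $\nu_q=\sqrt{q\log(1/\delta)}/(n\varepsilon)$. Then there are a finite family of convex, $\frac12$-Lipschitz, $\frac34L$-smooth losses on $\mathbb R^{p+q}$ and a distribution on datasets whose average loss $F$ has the following properties.*

*a) The minimizer of $F+Q_k$ is $x_k^\ast=(5\sigma_k,y_k^\ast)$, where $\|y_k^\ast\|_\infty\le1/(4\sqrt q)$.*

*b) Every $(\varepsilon,\delta)$-private output $(\hat x_1,\dots,\hat x_K)$ satisfies*

$$
\frac1K\sum_{k=1}^K\mathbb E\big[(F+Q_k)(\hat x_k)-(F+Q_k)(x_k^\ast)\big]\ge c\min\Big\{h^2,\ K\nu_q^2\min\{\kappa^2h^2,\mu^{-1}\}\Big\}.
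$$

With $K\asymp h^{-p}$, the second term is $\nu^2$ times the square of one summand of $\Sigma$, up to constants. Choosing the worst scale $h$ gives the lower bound.

**Theorem 2.** *If $d\ge C_p\log(1/\delta)$ and $\nu\le1$, then $\mathcal M_p\ge c_p\mathcal R_p$. This holds already when $X$ is the unit ball and $r$ is linear and independent of the data.*

The same tools settle two standard paths.

**Corollary 2.** *Let $d\ge C\log(1/\delta)$ and $\nu\le1$, and let $F$ denote the average loss.*

*a) Consider convex, $G$-Lipschitz, $L_f$-smooth losses on $\mathbb R^d$, with $0<3t_0\le L_f\le\infty$. The minimax error for the ridge path $F(x)+\frac t2\|x\|^2$, $t\in[t_0,2t_0]$, is*

$$
\Theta\Big(\frac{G^2}{t_0}\min\Big\{\frac{L_f}{t_0}\nu^2,\ \nu^{4/3}\Big\}\Big).
$$

*b) Consider convex, $1$-Lipschitz losses on the unit ball, with $d$ even. The minimax error for the $\ell_1$ path $F(x)+\frac\lambda{\sqrt d}\|x\|_1$, $\lambda\in[0,1]$, is $\Theta(\nu^{4/5})$.*

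## 4 Conclusion

We determined the minimax error of privately releasing the solutions of a convex learning problem for all values of $p$ hyperparameters. For smooth, well-conditioned losses, one hyperparameter costs only a constant factor over a single model, and two cost at most a squared logarithm. Three or more have a polynomial cost. So does a single hyperparameter if either smoothness or strong convexity is dropped.

The logarithmic factor at $p=2$ remains unresolved. Our lower bounds also use worst-case losses, an exponentially large data universe and at least logarithmic dimension. Better rates may be possible in fixed dimension or for particular losses.

# Supplementary Materials

## A Proof of Theorem 1

We use two published results.

- **Gaussian composition [5].** Consider adaptively chosen queries with Euclidean sensitivities at most $\Delta_j$, answered with independent noise $N(0,\varsigma_j^2I)$, where $\Delta_j$ and $\varsigma_j$ are fixed in advance. If $\sum_j\Delta_j^2/(2\varsigma_j^2)\le\rho$, then the answers are $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-private.
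- **Chi-square tail [19].** For $b>0$, we have $\Pr[\chi_k^2>2k+3b]\le e^{-b}$.

### A.1 Proofs of Supporting Lemmas and Propositions 1 and 2

The first lemma collects the properties of the saddle-point problems. Write $w_u=(\sqrt\mu\,x_u,\lambda_u)$ for the exact saddle point. It exists because $\Psi_u$ is continuous and convex-concave on a product of compact convex sets. Note that $B_0=5\sqrt{p/\mu}$.

**Lemma 1.** *Under Assumption 1 with $\mu>0$, the following hold for all $w,w'\in W$ and $u,u'\in U$.*

*a) $r(x;z)\in[-4,4]^p$, $\|A(w;z)\|\le\sqrt{5p/\mu}$, and $\|M_u(w)\|\le B_0$.*

*b) If $L<\infty$, then $\|A(w;z)-A(w';z)\|\le3\sqrt p\,\kappa\|w-w'\|$.*

*c) $\Gamma_u(w,w')\le\langle M_u(w),w-w'\rangle-\frac12\|w-w'\|^2$.*

*d) $\Gamma_u(w,w_u)\ge\frac12\|w-w_u\|^2$ and $\|w_u-w_{u'}\|\le\|u-u'\|$.*

*Proof.* a) Each coordinate $r_j$ is the difference of two functions of the form $f_\lambda$, so it is $2$-Lipschitz. It vanishes at $x^0$, and hence $|r_j|\le4$. Since $\mu\le1/4$, we get $\|A(w;z)\|^2\le1/\mu+16p\le5p/\mu$. The last bound follows from $\|\lambda-u\|\le5\sqrt p\le\frac52\sqrt{p/\mu}$.

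b) We have

$$
\|\nabla f_\lambda(x;z)-\nabla f_{\lambda'}(x';z)\|\le L\|x-x'\|+2\sqrt p\|\lambda-\lambda'\|,\qquad \|r(x;z)-r(x';z)\|\le2\sqrt p\|x-x'\|.
$$

Also $\|x-x'\|\le\|w-w'\|/\sqrt\mu$. The Lipschitz constant is therefore at most $\kappa+4\sqrt{p/\mu}\le3\sqrt p\,\kappa$, where we used $\mu^{-1/2}\le\kappa/2$.

c) Add the two relations

$$
\begin{aligned}
\Psi_u(x,\lambda')-\Psi_u(x,\lambda)&=\langle R(x)+u-\lambda,\lambda'-\lambda\rangle-\tfrac12\|\lambda-\lambda'\|^2,\\
\Psi_u(x,\lambda)-\Psi_u(x',\lambda)&\le\langle\nabla\Phi_\lambda(x),x-x'\rangle-\tfrac\mu2\|x-x'\|^2 .
\end{aligned}
$$

d) The function $\Gamma_u$ is $1$-strongly convex in its first argument and $1$-strongly concave in its second. By the saddle-point property, $\Gamma_u(\cdot,w_u)$ attains its minimum $0$ at $w_u$. This proves the first claim. Applying it twice gives

$$
\|w_u-w_{u'}\|^2\le\Gamma_u(w_{u'},w_u)+\Gamma_{u'}(w_u,w_{u'})=\langle\lambda_u-\lambda_{u'},u-u'\rangle .
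$$

The second claim follows by Cauchy–Schwarz. ∎

**Proof of Proposition 1.** Condition on the earlier noisy answers. At a node of level $l\ge1$, every query has the form $A(w)-A(\hat w_{u^-})$ plus a known vector, where $w\in W_u$. By Lemma 1(a, b), the term of each record has norm at most $B_l$. The same bound holds for the queries $A(w)$ at the root. Every query at level $l$ thus has sensitivity at most $2B_l/n$.

Each node makes $T$ queries with variance $T\tau_l^2$ and one query with variance $\tau_l^2$. The total in the composition bound is

$$
\sum_{l=0}^H2^{pl}\,\frac{4B_l^2}{n^2\tau_l^2}=\frac\rho\Sigma\sum_{l=0}^H2^{pl/2}B_l=\rho .
$$

Since $\rho+2\sqrt{\rho\log(1/\delta)}\le\varepsilon$, the algorithm is private.

By Step 3, $e_u=e_{u^-}+\zeta_u$, where we set $e_{u^-}=0$ at the root. Hence $e_u$ is a sum of independent Gaussian vectors, one for each level from the root to $u$. ∎

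**Proof of Proposition 2.** Fix $\lambda\in\Lambda$. For any $y\in[-4,4]^p$, the point $\lambda-y$ lies in $U$, so some leaf $u$ is within $h_H/2$ of it. For this leaf, Young's inequality gives

$$
c_u(y)\le\tfrac12\|y+u-\lambda\|^2\le h_H^2/8 .
$$

The function $\sum_u\pi_uc_u(y)$ is affine in each of $\pi$ and $y$. By the minimax theorem, the weights in (3) satisfy $\sum_u\pi_uc_u(y)\le h_H^2/8$ for all $y\in[-4,4]^p$.

Next, $\Phi_{\hat\lambda_u}(x)=\Phi_\lambda(x)+\langle\hat\lambda_u-\lambda,R(x)\rangle$. Thus, for every $x\in X$,

$$
\alpha\ge\Psi_u(\hat x_u,\lambda)-\Psi_u(x,\hat\lambda_u)=\Phi_\lambda(\hat x_u)-\Phi_\lambda(x)-c_u(R(x)).
$$

Average this inequality with the weights $\pi_u$. Convexity of $\Phi_\lambda$ and $R(x)\in[-4,4]^p$ give $\Phi_\lambda(\hat x(\lambda))-\Phi_\lambda(x)\le\alpha+h_H^2/8$. ∎

The next lemma analyzes the inner loop. It uses the weighted averaging of [18] and the auxiliary sequence of [24].

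**Lemma 2.** *For each node $u$, with probability at least $1-3e^{-\bar d}$,*

$$
\sup_{w\in W_u}\Gamma_u(\hat w_u,w)\le300\,\bar d\,\tau^2 .
$$

*Proof.* Consider any sequence in $W_u$ of the form $w_{t+1}=\Pi_{W_u}(w_t-\frac6{t+1}g_t)$. For $w\in W_u$, nonexpansiveness of the projection gives

$$
t\Big[\langle g_t,w_t-w\rangle-\tfrac16\|w_t-w\|^2\Big]\le\tfrac{t(t-1)}{12}\|w_t-w\|^2-\tfrac{t(t+1)}{12}\|w_{t+1}-w\|^2+3\|g_t\|^2 .
$$

Summing over $t$ yields

$$
\sum_t\omega_t\Big[\langle g_t,w_t-w\rangle-\tfrac16\|w_t-w\|^2\Big]\le\frac6{T^2}\sum_t\|g_t\|^2 . \tag{5}
$$

In the algorithm, $g_t=M_u(w_t)+e+\xi_t$ with $e=e_{u^-}$. Define $\phi_t(w)=\langle\xi_t,w-w_t\rangle-\frac16\|w-w_t\|^2$. Then

$$
\begin{aligned}
\Gamma_u(\hat w_u,w)&\overset{(i)}\le\sum_t\omega_t\Big[\langle g_t-e-\xi_t,w_t-w\rangle-\tfrac12\|w_t-w\|^2\Big]\\
&\overset{(ii)}\le\frac6{T^2}\sum_t\|g_t\|^2+\frac32\|e\|^2+\sum_t\omega_t\phi_t(w).
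\end{aligned}
$$

Step $(i)$ uses convexity and Lemma 1(c). Step $(ii)$ splits the quadratic term into three equal parts and applies (5) and Young's inequality.

To control the last sum uniformly in $w$, let $\tilde w_1=w_1$ and $\tilde w_{t+1}=\Pi_{W_u}(\tilde w_t+\frac6{t+1}\nabla\phi_t(\tilde w_t))$. Since $\phi_t$ is quadratic with Hessian $-I/3$, inequality (5) for this sequence reads

$$
\sum_t\omega_t\phi_t(w)\le\sum_t\omega_t\phi_t(\tilde w_t)+\frac6{T^2}\sum_t\|\nabla\phi_t(\tilde w_t)\|^2 .
$$

Here $\|\nabla\phi_t(\tilde w_t)\|\le\|\xi_t\|+B_0$, because $W$ has diameter at most $\sqrt{1+p}$.

Both $w_t$ and $\tilde w_t$ are determined before $\xi_t$ is drawn, and $T\omega_t\le2$. The Gaussian moment generating function therefore gives

$$
\mathbb E\big[\exp\big(\omega_t\phi_t(\tilde w_t)/(6\tau^2)\big)\,\big|\,\text{past}\big]\le1 .
$$

By Markov's inequality, Proposition 1 and the chi-square tail, each of the following bounds fails with probability at most $e^{-\bar d}$:

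$$
\sum_t\omega_t\phi_t(\tilde w_t)\le6\bar d\tau^2,\qquad \|e\|^2\le5\bar d\tau^2,\qquad \sum_t\|\xi_t\|^2\le5\bar dT^2\tau^2 .
$$

Finally, $B_0^2/T\le\tau^2$ by (4), and $\|g_t\|^2\le3(B_0^2+\|e\|^2+\|\xi_t\|^2)$. When the three bounds hold, we obtain $\Gamma_u(\hat w_u,w)\le(198+7.5+6+72)\,\bar d\tau^2\le300\,\bar d\tau^2$. ∎

### A.2 Main Proof of Theorem 1

The tree has at most $2\cdot2^{pH}\le2n^2$ nodes. By Lemma 2 and a union bound, with probability at least $1-n^{-2}$,

$$
\sup_{w\in W_u}\Gamma_u(\hat w_u,w)\le h_H^2/2\qquad\text{for every node }u. \tag{6}
$$

On this event, we show by induction on the level that $\mathrm{Gap}_u(\hat w_u)\le h_H^2/2$. At the root, $W_u=W$, so this is (6).

Let $u$ have level $l\ge1$. The induction hypothesis and Lemma 1(d) give

$$
\|\hat w_{u^-}-w_{u^-}\|\le h_H,\qquad \|w_u-w_{u^-}\|\le\|u-u^-\|=h_l/2 .
$$

Since $2h_H+h_l/2\le3h_l$, the set $W_u$ contains every point of $W$ within distance $h_H$ of $w_u$.

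It remains to consider $w\in W$ with $\Delta:=\|w-w_u\|>h_H$. Put $\theta=h_H/\Delta$ and $w'=w_u+\theta(w-w_u)\in W_u$. By (6), strong concavity, and $\Gamma_u(\hat w_u,w_u)\ge0$,

$$
\tfrac12h_H^2\ge\Gamma_u(\hat w_u,w')\ge\theta\,\Gamma_u(\hat w_u,w)+\tfrac12\theta(1-\theta)\Delta^2 .
$$

Rearranging gives $\Gamma_u(\hat w_u,w)\le h_H\Delta-\Delta^2/2\le h_H^2/2$, which completes the induction. Proposition 2 now yields $\mathrm{Err}(\hat x)\le h_H^2/2+h_H^2/8\le h_H^2$. ∎

### A.3 Proof of Corollary 1

First let $\mu>0$, and write $h=2^{-H}$. Since $\bar d\le(p+7)d$, the condition $600\bar d\tau^2\le h_H^2$ follows from

$$
C_p\,\nu\,\Xi\le h,\qquad \Xi:=\sum_{l=0}^H2^{pl/2}\min\{\mu^{-1/2},\ \kappa2^{-l}\}. \tag{7}
$$

Summing geometric series gives $\Xi\le4\mu^{-1/2}h^{-p/2}$ for every $p$. For finite $L$, it also gives

$$
\Xi\le\begin{cases}8\kappa^{1/2}\mu^{-1/4},&p=1,\\ \kappa(H+1),&p=2,\\ 4\kappa h^{1-p/2},&p\ge3.\end{cases}
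$$

For $p=1$, we split the sum at $2^l=\kappa\sqrt\mu$.

Let $\alpha$ be the smaller of $(\nu^2/\mu)^{2/(p+2)}$ and $S_p$, where $S_2$ carries the factor $\log^2(e/\nu)$. Let $h$ be the power of two in $[C_p'\sqrt\alpha,\,2C_p'\sqrt\alpha)$, for a large constant $C'_p\ge1$. If $h>1$, a constant path has error at most $2=O(\alpha)$.

Otherwise $h\ge\nu$ and $h^p\ge\nu^2\ge n^{-2}$. Hence $2^{pH}\le n^2$ and $H+1\le2\log(e/\nu)$. Substituting the corresponding bound on $\Xi$ shows that (7) holds once $C_p'$ is large enough. Theorem 1 then gives

$$
\mathbb E\,\mathrm{Err}(\hat x)\le81p\,h^2+2n^{-2}\le C_p\alpha .
$$

The operation counts follow because there are at most $2n^2$ nodes, each with $n^2$ steps.

For the first term of (2), let $\mu\ge0$ and put $\mu'=\frac12\nu^{4/(p+4)}$. The losses $\frac12(f_\lambda+\frac{\mu'}2\|x\|^2)$ satisfy Assumption 1 with parameters $\mu'/2$ and $L=\infty$. Applying the preceding bound to them gives a path whose error for the original losses is at most

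$$
C_p(\nu^2/\mu')^{2/(p+2)}+\mu'/2\le C_p\nu^{4/(p+4)}
$$

in expectation. ∎

## B Proof of Theorem 2

### B.1 Proofs of a Supporting Lemma and Proposition 3

The following lemma is a version of the known lower bound for one-way marginals [6, 10, 28]. We include a proof of the form that we need.

**Lemma 3.** *There is an absolute constant $c_1>0$ with the following property. Let $\iota=\log(1/\delta)$, and suppose*

$$
\delta\le\min\{c_1,m^{-2}\},\qquad D\ge\iota/c_1,\qquad 1\le m\le c_1\sqrt{D\iota}/\varepsilon .
$$

*Then there is a distribution on rows $V^1,\dots,V^m\in\{-1,0,1\}^D$, with average $\bar V$, such that every $(\varepsilon,\delta)$-private estimator $Y$ satisfies $\mathbb E\|Y-\bar V\|^2\ge D/24$.*

*Proof.* Take $c_1$ small enough that $\iota\ge8$. Put $J=\min\{m,\lfloor\iota/(4\varepsilon)\rfloor\}$ and $N=\lfloor m/J\rfloor$. Then $m/2\le NJ\le m$ and $N\le\max\{1,8m\varepsilon/\iota\}$.

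Draw $\theta$ uniformly from $[-1,1]^D$. Given $\theta$, draw independent sign vectors $U^1,\dots,U^N$ with independent coordinates and mean $\theta$, and let $\bar U$ be their average. The rows consist of $J$ copies of each $U^i$, followed by zero rows.

Let $Y'$ be the projection of $mY/(NJ)$ onto $[-1,1]^D$. Then $\|Y-\bar V\|\ge\frac12\|Y'-\bar U\|$. By group privacy, $Y'$ is $(\iota/4,\,J\delta^{3/4})$-private as a function of $(U^1,\dots,U^N)$.

Put $Z_i=\langle Y',U^i-\theta\rangle\le2D$. Suppose $Y'$ is instead computed with $U^i$ replaced by a copy that is independent given $\theta$. Hoeffding's inequality then bounds the probability that this inner product exceeds $t$ by $e^{-t^2/(2D)}$. By privacy,

$$
\Pr[Z_i>t]\le e^{\iota/4-t^2/(2D)}+J\delta^{3/4}.
$$

Integrate over $t\in[0,2D]$, bounding the probability by $1$ for $t\le\sqrt{D\iota/2}$. This gives $\mathbb EZ_i\le2\sqrt{D\iota}+2DJ\delta^{3/4}$. Hence, for small enough $c_1$,

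$$
\sum_i\mathbb EZ_i\le2D\big(\max\{\sqrt{c_1},8c_1\}+\delta^{1/4}\big)\le D/18 .
$$

Under the uniform prior, $\mathbb E[\theta\mid U^1,\dots,U^N]=\frac N{N+2}\bar U$. Therefore $\sum_i\mathbb EZ_i=\frac{2N}{N+2}\mathbb E\langle Y',\bar U\rangle$, and so $2\,\mathbb E\langle Y',\bar U\rangle\le D/6$. Since $\mathbb E\|\bar U\|^2\ge\mathbb E\|\theta\|^2=D/3$, we get $\mathbb E\|Y'-\bar U\|^2\ge D/6$, which proves the lemma. ∎

**Proof of Proposition 3.** Set $D=Kq$ and

$$
m=\min\Big\{n,\Big\lfloor\frac{c_1\sqrt{D\log(1/\delta)}}{\varepsilon}\Big\rfloor\Big\},\quad \beta=\frac mn,\quad a=\frac h{4\sqrt\mu},\quad \ell=\min\Big\{\frac L3,\frac1{6a},\frac\mu\beta\Big\},\quad \gamma_k=\mu_k+\beta\ell .
$$

Then $a\le1/4$ and $\gamma_k\in[\mu,3\mu]$. For large enough $C$, we have $m\ge1$ and Lemma 3 applies.

*Step 1: a convex loss that stores $K$ blocks.* Two uniformly random vectors in $\{\pm1\}^q$ differ in fewer than $q/4$ coordinates with probability at most $e^{-q/8}$. Since $q>16\log K$, there are $K$ sign vectors that pairwise differ in at least $q/4$ coordinates. Multiply them by $a/(2\sqrt q)$ to get $y_1,\dots,y_K$. These satisfy $\|y_k\|=a/2$ and $\|y_k-y_j\|\ge a/2$ for $j\ne k$.

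Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/64]$ and $0$ on $[1/16,\infty)$. Let $\mathrm{hub}(y)$ equal $\|y\|^2/2$ for $\|y\|\le a$, and $a\|y\|-a^2/2$ otherwise. For $V=(V_1,\dots,V_K)\in[-1,1]^{Kq}$, define

$$
P_V(y):=\mathrm{hub}(y)-c_0a\sum_{k=1}^K\chi\Big(\frac{\|y-y_k\|^2}{a^2}\Big)\Big\langle\frac{V_k}{\sqrt q},\,y-y_k\Big\rangle .
$$

The $k$-th perturbation is supported on the ball of radius $a/4$ around $y_k$. These balls have disjoint interiors and lie in $\{\|y\|\le3a/4\}$.

Each perturbation equals $c_0a^2\psi((y-y_k)/a)$, where $\psi(\zeta)=\chi(\|\zeta\|^2)\langle e,\zeta\rangle$ and $\|e\|\le1$. The Hessian

$$
\nabla^2\psi=4\chi''\langle e,\zeta\rangle\zeta\zeta^\top+2\chi'\big(\langle e,\zeta\rangle I+e\zeta^\top+\zeta e^\top\big)
$$

has operator norm bounded by an absolute constant. Choose an absolute constant $c_0\le1/8$ such that $c_0\|\nabla^2\psi\|\le1/2$.

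Then $P_V$ is convex and $\frac32$-smooth. Its gradient vanishes at $0$ and has norm $a$ when $\|y\|\ge a$, so $P_V$ is $\frac32a$-Lipschitz. Consequently, $\ell P_V$ is $\frac14$-Lipschitz and $\frac L2$-smooth. Moreover, $P_V$ is affine in $V$, and

$$
\nabla P_V(y)=y-c_0aV_k/\sqrt q\qquad\text{whenever }\|y-y_k\|\le a/8. \tag{8}
$$

*Step 2: a common loss that steers the path.* Let $b_k=(\sigma_k,-\gamma_ky_k)$, and define

$$
g_0(x):=\max_k\Big\{\langle b_k,x\rangle-\tfrac12\|\sigma_k\|^2\Big\},\qquad g(x):=\min_{x'}\Big\{g_0(x')+\tfrac18\|x-x'\|^2\Big\}.
$$

The Moreau envelope $g$ is convex and $\frac14$-smooth. It is $\frac14$-Lipschitz because $\|b_k\|\le\frac1{20}+\frac3{32}$. By the optimality condition for $x'$, we have $\nabla g(x)=b_k$ whenever the $k$-th affine piece of $g_0$ is maximal at $x-4b_k$.

Draw $V^1,\dots,V^m$ from Lemma 3. Record $i\le m$ has loss $g(x)+\ell P_{V^i}(y)$, and every other record has loss $g(x)$. These losses are convex, $\frac12$-Lipschitz and $\frac34L$-smooth. Their average is $F=g+\beta\ell P_{\bar V}$.

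*Step 3: the minimizers.* Put

$$
\Delta_k=\frac{c_0a\beta\ell}{\gamma_k}\le\frac a8,\qquad y_k^\ast=y_k+\Delta_k\frac{\bar V_k}{\sqrt q},\qquad x_k^\ast=(5\sigma_k,y_k^\ast).
$$

Then $\|y_k^\ast\|_\infty\le5a/(8\sqrt q)\le1/(4\sqrt q)$. Also, $x_k^\ast-4b_k=(\sigma_k,y')$, where $y'=y_k^\ast+4\gamma_ky_k$ has norm at most $17a/8$. At this point, piece $k$ of $g_0$ exceeds piece $j\ne k$ by

$$
\tfrac12\|\sigma_k-\sigma_j\|^2-\langle\gamma_ky_k-\gamma_jy_j,\,y'\rangle\ge\frac{h^2}2-3\mu a\cdot\frac{17a}8=\frac{h^2}2-\frac{51h^2}{128}>0 .
$$

Thus $\nabla g(x_k^\ast)=b_k$. By (8), the two blocks of $\nabla(F+Q_k)(x_k^\ast)$ are

$$
\sigma_k+5\mu_k\sigma_k-(1+5\mu_k)\sigma_k=0,\qquad \gamma_k(y_k^\ast-y_k)-c_0a\beta\ell\,\bar V_k/\sqrt q=0 .
$$

This proves (a).

*Step 4: reduction to marginals.* Given private outputs $\hat x_k=(\hat s_k,\hat y_k)$, set $Y_k=\sqrt q\,(\hat y_k-y_k)/\Delta_k$. Changing one row $V^i$ changes one record, so $Y=(Y_1,\dots,Y_K)$ is a private estimator of $\bar V$. By $\mu$-strong convexity,

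$$
(F+Q_k)(\hat x_k)-(F+Q_k)(x_k^\ast)\ge\frac{\mu\Delta_k^2}{2q}\|Y_k-\bar V_k\|^2\ge\frac{c_0^2h^2}{288\,q}\Big(\frac{\beta\ell}\mu\Big)^2\|Y_k-\bar V_k\|^2 .
$$

Lemma 3 now bounds the average expected excess risk below by $c\,h^2(\beta\ell/\mu)^2$. Finally,

$$
\frac{\beta\ell}\mu=\min\Big\{\frac{\beta\kappa}3,\ \frac{2\beta}{3h\sqrt\mu},\ 1\Big\}.
$$

If $\beta=1$, this minimum is $1$, since $\kappa\ge4$ and $h\sqrt\mu\le1/4$. Otherwise $\beta\ge c_1\sqrt K\nu_q/2$. Both cases give (b). ∎

### B.2 Main Proof of Theorem 2

Put $\nu_0=2^{-(p+4)/2}\nu$ and $\mu_0=\nu_0^{4/(p+4)}\le1/4$. First suppose $\mu\ge\mu_0$, and fix $h\in[\nu_0,\sqrt\mu]$.

Let $\lambda_1,\dots,\lambda_K$ be the points of $\Lambda$ whose coordinates are multiples of $20\sqrt p\,h$. Then $(20\sqrt p\,h)^{-p}\le K\le h^{-p}$. Apply Proposition 3 with

$$
q=d-p,\qquad \mu_k=\mu,\qquad \sigma_k=\lambda_k/(20\sqrt p).
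$$

Its hypotheses hold when the constant in Theorem 2 is large enough. Indeed, $q\ge d/2$, the bound $\nu\le1$ gives $n\ge\sqrt d$, and $h\ge2^{-(p+4)/2}/n$ gives $\log K\le C_p\log(1/\delta)$.

Add $\frac\mu2\|x\|^2$ to each loss, and take $r(x)=-\frac{1+5\mu}{20\sqrt p}\,s$. On the unit ball, the resulting $f_\lambda$ has gradient norm at most $\frac12+\frac14+\frac9{80}<1$ and smoothness at most $\frac34L+\mu\le L$. Assumption 1 therefore holds. Moreover, $\Phi_{\lambda_k}=F+Q_k$, and $x_k^\ast$ lies in the unit ball. The error of a path is at least its average excess risk over the $\lambda_k$, so

$$
\mathcal M_p\ge c_p\min\Big\{h^2,\ \nu_0^2h^{-p}\min\{\kappa^2h^2,\mu^{-1}\}\Big\}. \tag{9}
$$

Let $h_\ast=(\nu_0^2/\mu)^{1/(p+2)}$. Since $\mu\ge\mu_0$, it lies in $[\nu_0,\sqrt\mu]$. We choose $h$ as follows.

- If $p=1$, take $h=\max\{h_\ast,\sqrt\mu/L\}$. Then $\kappa^2h^2\ge\mu^{-1}$ and $h^3\ge\nu_0^2/\mu$. The minimum in (9) equals $\nu_0^2/(\mu h)=\min\{h_\ast^2,\,L\nu_0^2/\mu^{3/2}\}$.
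- If $p\ge2$, take $h=\min\{h_\ast,(\kappa\nu_0)^{2/p}\}$. Then $\nu_0^2h^{-p}\kappa^2\ge1$ and $\nu_0^2h^{-p}/\mu\ge h^2$. The minimum in (9) equals $h^2$.

Both choices lie in $[\nu_0,\sqrt\mu]$ and give $\mathcal M_p\ge c_p\mathcal R_p$.

Now suppose $\mu<\mu_0$. The class contains all the problems with strong convexity parameter $\mu_0$. Applying (9) with $\mu_0$ and $h=\sqrt{\mu_0}$ gives $\mathcal M_p\ge c_p\mu_0$. Since $\mu_0=\frac14\nu^{4/(p+4)}\ge\frac14\mathcal R_p$, the proof is finished. ∎

### B.3 Proof of Corollary 2

**Ridge path.** Replacing $f(x)$ by $\frac{t_0}{G^2}f(Gx/t_0)$ shows that the minimax error is $G^2/t_0$ times a quantity that depends on $G,t_0,L_f$ only through $L_f/t_0$.

For the upper bound, take $G=t_0=1$. All minimizers then lie in the unit ball. On that ball, the losses $\frac14(f+\frac{1+\lambda}2\|x\|^2)$ satisfy Assumption 1 with $\mu=1/4$ and $L=L_f$, so Corollary 1 applies.

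For the lower bound, take $G=1/2$, $t_0=\mu=1/4$, $L=\frac43L_f\ge1$, $p=1$ and $q=d-1$. Let $x^\circ=(1/3,0)$. Up to an additive constant,

$$
\tfrac{\mu_k}2\|x-x^\circ\|^2=Q_k(x)\qquad\text{when}\qquad \sigma_k=\frac{\mu_k}{3(1+5\mu_k)} .
$$

As $\mu_k$ ranges over $[1/4,1/2]$, the value $\sigma_k$ covers $[1/27,1/21]$. This interval contains $K=\lfloor1/(100h)\rfloor+1$ points at spacing $h$. Apply Proposition 3, and translate the losses so that $x^\circ$ becomes the origin. The objectives $F+Q_k$ are then ridge objectives with $t=\mu_k$. The bound (9) therefore holds for ridge paths, and the choice of $h$ for $p=1$ gives $c\min\{L\nu^2,\nu^{4/3}\}$.

**$\ell_1$ path.** For the upper bound, apply Corollary 1 to half the objective, with $\mu=0$ and $L=\infty$.

For the lower bound, apply Proposition 3 with $p=1$, $q=d/2$, $L=1$, $\mu_k=\mu=\mu_0$ and $h=\sqrt{\mu_0}$. Let the $\sigma_k$ be the multiples of $h$ in $[0,1/20]$. As in Section B.2, the resulting lower bound is $c\,\nu^{4/5}$.

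For $x=(x',x'')\in\mathbb R^q\times\mathbb R^q$, put

$$
s(x)=\tfrac12-\langle\mathbf 1,x\rangle/\sqrt d,\qquad y(x)=(x'-x'')/\sqrt2 .
$$

The linear part of this map has orthonormal rows, and $\|(s(x),y(x))\|\le3/2$ on the unit ball. Add $\frac{\mu_0}2\|(s,y)\|^2$ to each loss from Proposition 3, and compose it with this map. The resulting losses are convex and $1$-Lipschitz on the unit ball.

We have $\|x\|_1/\sqrt d\ge\frac12-s(x)$, with equality when $x\ge0$. At $\lambda_k=(1+5\mu_0)\sigma_k\in[0,1]$, the $\ell_1$ objective is therefore at least $(F+Q_k)(s(x),y(x))+\lambda_k/2$, again with equality when $x\ge0$. Here $F$ is the average loss from Proposition 3. By Proposition 3(a), the point

$$
\big(\tfrac12-5\sigma_k\big)\mathbf 1/\sqrt d+(y_k^\ast,-y_k^\ast)/\sqrt2
$$

is nonnegative, lies in the unit ball, and maps to $x_k^\ast$. Hence the excess risk of any $x$ for the $\ell_1$ objective is at least the excess risk of $(s(x),y(x))$ for $F+Q_k$. Proposition 3(b) gives the claimed lower bound. ∎
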